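# The Method of Moments Learns Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that recovers all weights of a tanh recurrent neural network from Gaussian inputs and noisy outputs. The state is hidden, and one trajectory of one scalar output is enough. We assume that the neurons have distinguishable input weights, reach the output along short paths, and are rarely saturated. We impose no stability, mixing or rank condition on the recurrent weights. With random input directions, $(\log n)^{1+\gamma}$ input channels suffice for $n$ neurons, for any fixed $\gamma>0$, while $\log n/(4\log\log n)$ channels do not. We know of no earlier polynomial guarantee for recovering such networks when the state is hidden.

## 1 Introduction

A recurrent neural network applies the same nonlinear layer at every step of a sequence. Its output at time $t$ is computed by a network of depth $t$, and the learner sees none of the intermediate values. It is therefore unclear whether any efficient algorithm can learn such a model.

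Hardt, Ma and Recht (2018) proposed linear dynamical systems as the first case to understand on the way to recurrent networks, and proved that gradient descent learns a large class of them. A rich theory of linear systems has followed. The guarantees we know for recovering nonlinear networks require either that the state be observed or that the activation be a polynomial.

In this work we treat the standard nonlinear model with hidden state:
$$h_t=\tanh(Wh_{t-1}+Ux_t+b),\qquad y_t=Ch_t+\xi_t. \tag{1.1}$$
Here $h_t\in[-1,1]^n$ is the state, the inputs $x_t\sim N(0,I_d)$ are independent, and $y_t\in\mathbb R^p$ is the output. Given the past and $x_t$, the noise $\xi_t$ has mean zero and second moment at most $\sigma^2$.

We observe the inputs and outputs of $N$ sequences of length $T$, where $N=1$ is allowed. The initial states are unknown and may depend arbitrarily on earlier sequences. The goal is to recover $\Theta=(W,U,b,C)$. Permuting the neurons, or negating all weights into and out of one neuron together with its bias, leaves the data unchanged. Recovery is always meant up to these symmetries.

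### 1.1 Our results

Write the $i$-th row of $U$ as $s_iu_i$, with *gain* $s_i>0$ and unit *direction* $u_i$. We call
$$z_t=Wh_{t-1}+b$$
the *drive* at time $t$. We make three assumptions, with parameters $\Lambda,\kappa\ge2$ and integers $\ell\ge1$, $D\ge0$. All entries of $W,b,C$ are taken to be at most $\kappa$ in magnitude.

**(A1) The input weights are distinguishable.** Every gain lies in $[1/\Lambda,\Lambda]$, and $\Gamma_\ell\succeq I/\kappa$, where $\Gamma_k=(\langle u_i,u_j\rangle^k)_{i,j}$.

For $\ell=1$ this is linear independence of the directions. Larger $\ell$ allows many more neurons than inputs.

**(A2) Every neuron reaches the output within $D$ steps.** Let $A^{(0)}=C$. Let $S_j$ index the nonzero columns of $A^{(j)}$, and let $A^{(j+1)}$ be $C$ stacked on the rows of $W$ indexed by $S_j$. We require that $S_D=[n]$, and that all nonzero columns of $A^{(0)},\dots,A^{(D)}$ have norm at least $1/\kappa$.

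A scalar output that gives each neuron weight at least $1/\kappa$ in magnitude has $D=0$. An output that records only the first neuron has $D=1$ if all $|W_{1j}|\ge1/\kappa$.

**(A3) The data are unsaturated.** For every neuron $i$, the average of $\exp(z_{t,i}^2/\Lambda^2)$ over the $NT$ recorded times is at most $2$.

Roughly, the recurrent input to a neuron should rarely be much larger than its external input.

**Theorem 1.1 (Informal).** *Fix $\Lambda$ and $D$. Under (A1)–(A3), all weights can be recovered to accuracy $\varepsilon$ with running time and number of observations polynomial in $(d+\ell)^\ell$, $\kappa$, $p$, $\sigma$ and $1/\varepsilon$.*

The precise statement is Theorem 5.1. When $W=0$, the model has a single hidden layer. Tensor methods for that case already use condition (A1) and take time $d^{O(\ell)}$. Under our assumptions, recurrence costs only a further polynomial.

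### 1.2 Learning without stability

Condition (A3) always holds when the biases and the $\ell_1$-norms of the rows of $W$ are bounded by a constant, however large. This class contains networks that remember their initial state for exponentially many steps. The condition also holds with high probability for dense networks such as those with orthogonal $W$ and $U$, zero bias and zero initial state. When the network contracts in mean square, parameter recovery gives small population risk at every horizon. These statements are proved in Section 6.

### 1.3 The power of a few inputs

The hidden state can be almost exponentially larger than the input.

**Theorem 1.2 (Informal).** *Suppose the input directions are random, the gains lie in $[1/\Lambda,\Lambda]$, and $d\ge(\log n)^{1+\gamma}$ for a fixed $\gamma>0$. Then every network satisfying (A2) and (A3) can be recovered in time polynomial in $n,d,\kappa,p,\sigma$ and $1/\varepsilon$. If $d\le\log n/(4\log\log n)$, no algorithm can do this with polynomially many observations.*

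Our results have limits. The algorithm is a method of moments, and we do not analyze gradient descent. The degree of the polynomial is large and depends on $\Lambda$ and $D$. We use that the inputs are Gaussian and reach every neuron directly.

### 1.4 Related work

For linear systems, results after Hardt, Ma and Recht include spectral filtering (Hazan et al., 2018) and the moment method of Bakshi et al. (2023). Oymak (2019), Foster et al. (2020) and Sattar and Oymak (2022) learn nonlinear state equations from observed states. Albertini and Sontag (1993) show that input-output behavior generically determines a continuous-time network, without complexity bounds.

Allen-Zhu and Li (2019) train wide recurrent networks on targets that are sums of smooth functions of individual inputs. Dogariu et al. (2025) give improper predictors for general nonlinear systems, with rates governed by a control-theoretic condition number. Cheng (2026) learns random finite automata in time polynomial in the number of states.

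The closest work is by Sedghi and Anandkumar (2016), who apply score functions and tensor decomposition to recurrent networks with hidden state. Their guarantees require polynomial activations, along with rank and norm conditions on the weights.

We use several known ideas. Correlating outputs with Hermite polynomials of a white input goes back to Wiener and to Lee and Schetzen (1965). Janzamin et al. (2015) obtain input directions from such correlations. Awasthi et al. (2021) treat wide networks with biases by using several Hermite degrees under a condition like (A1). Lemma 2.1 is a form of the classical inversion of the logistic kernel (Hirschman and Widder, 1955), and Lemma 4.4 uses Prony's annihilating filter. The new step is to turn an output into a nearly unbiased measurement of each hidden drive, without knowing the distribution of the state.

### 1.5 Proof overview

Condition on the past. The output $y_t$ is then a one-hidden-layer network in the fresh input $x_t$, with unknown biases $z_t$. Since these biases change at every step, we cannot fit them.

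Instead we multiply $y_t$ by a function of $x_t$, which we call a *probe*, and take the expectation over $x_t$. Section 2 constructs probes that in effect replace tanh by a function of our choice, simultaneously for all moderate values of the drive. Section 3 makes a probe respond to one neuron only.

Replacing tanh by the constant $1$ removes the drive and reveals the neuron's output weight. Replacing it by the identity gives a noisy measurement of $z_{t,i}$. But $z_t=Wh_{t-1}+b$ is itself a linear readout of the preceding state. We can therefore treat these measurements as new outputs and repeat the argument one step earlier, which reveals $W$ and $b$.

Section 4 carries out one such round, and Section 5 combines the rounds. All sampling errors are martingale averages, so no mixing is needed.

### 1.6 Preliminaries

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Lambda$ and $D$. Put
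$$Q=(d+\ell)^\ell\kappa p,\qquad \omega(z)=\exp\big(z^2/(2\Lambda^2)\big).$$
By (A1), $n\le d^\ell\le Q$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|g\|_q$ for the Gaussian $L^q$ norm of a function. Running times count arithmetic operations. Numerical routines are run to sufficiently high inverse-polynomial precision.

Let $G\sim N(0,1)$ have density $\phi$, and let $H_k$ be the orthonormal Hermite polynomials. For unit vectors $u,v$,
$$\mathbb E[H_k(u\cdot x)H_{k'}(v\cdot x)]=\mathbf 1_{k=k'}\langle u,v\rangle^k. \tag{1.2}$$
The normalized Hermite tensor $\mathbf H_k(x)\in(\mathbb R^d)^{\otimes k}$ satisfies $\|\mathbf H_k\|_2^2\le d^k$ and
$$\mathbb E[\psi(u\cdot x)\mathbf H_k(x)]=\mathbb E[\psi(G)H_k(G)]\,u^{\otimes k}.$$
A polynomial $g$ of degree $K$ satisfies the hypercontractive inequality $\|g\|_4^2\le3^K\|g\|_2^2$.

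For $\zeta\in\mathbb C$, define
$$L_\zeta(x)=e^{\zeta x-\zeta^2/2}=\sum_{k\ge0}\frac{\zeta^k}{\sqrt{k!}}H_k(x).$$
Then $L_\zeta(x)\phi(x)=\phi(x-\zeta)$. Writing $L_\zeta^{>K}$ for the terms of degree above $K$, we have
$$\|L_\zeta\|_2=e^{|\zeta|^2/2},\qquad \|L_\zeta^{>K}\|_2\le2^{-K}e^{2|\zeta|^2}. \tag{1.3}$$

By the Schur product theorem, $X\succeq\lambda I$ and $Y\succeq0$ imply $X\circ Y\succeq\lambda\operatorname{diag}(Y)$, where $\circ$ is the entrywise product. In particular, $\Gamma_k\succeq I/\kappa$ for all $k\ge\ell$.

## 2 Changing the activation by correlation

We begin with one neuron of gain $s$. An exact identity turns tanh into a Gaussian bump with any prescribed center.

**Lemma 2.1.** *Let $\beta=\pi/(2s)$ and $J_a=\frac1{2\beta}\operatorname{Im}L_{-a+\mathrm i\beta}$. For all real $a$ and $z$,*
$$\mathbb E[\tanh(sG+z)J_a(G)]=\phi(a-z/s).$$

*Proof.* Let $F(\zeta)=\int_{\mathbb R}\tanh(sw)\phi(w-\zeta)\,dw$, so that $\mathbb E[\tanh(sG+z)L_\zeta(G)]=F(z/s+\zeta)$.

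For real $v$, integrate $\coth(sw)\phi(w-v)$ around the strip $|\operatorname{Im}w|\le\beta$. The only pole is at $0$, with residue $\phi(v)/s$. The contributions of the vertical sides vanish at infinity. Since $\coth(s(w\pm\mathrm i\beta))=\tanh(sw)$, we obtain
$$F(v+\mathrm i\beta)-F(v-\mathrm i\beta)=2\pi\mathrm i\,\phi(v)/s.$$
The two values of $F$ are conjugate, so $\operatorname{Im}F(v+\mathrm i\beta)=2\beta\phi(v)$. Take $v=z/s-a$. ∎

Superposing bumps produces other activations. To separate neurons later, we also need the probe to have no Hermite terms of low degree.

**Lemma 2.2.** *Let $f$ be the constant $1$, the identity, or tanh. Let $m\ge1$ be an integer and let $\eta\in(0,1/2)$. There is $K=O(m+\log(1/\eta))$ such that for every $s\in[1/\Lambda,\Lambda]$, some polynomial $q=\sum_{k=m}^Kq_kH_k$ satisfies*
$$\big|\mathbb E[\tanh(sG+z)q(G)]-\mathbb Ef(sG+z)\big|\le\eta\,\omega(z)\qquad\text{for all }z\in\mathbb R.$$
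*The norm $\|q\|_2$, the Lipschitz constant of $s\mapsto q$ in $L^2$, and the time to compute $q$ are at most $(2^m/\eta)^{O(1)}$.*

*Proof.* Let $R^2=c_0(m+\log(1/\eta))$ for a large constant $c_0$. Take the nodes $a_j=R(2+j/m)$, $0\le j\le m$, with Lagrange basis polynomials $l_j$. For $|a|\le2R$,
$$\sum_j|l_j(a)|\le\sum_j\frac{(5m)^m}{j!\,(m-j)!}\le(10e)^m\le e^{4m}.$$
Define
$$\tilde q=\int_{-2R}^{2R}f(sa)\Big(J_a-\sum_jl_j(a)J_{a_j}\Big)\,da.$$
The $k$-th Hermite coefficient of $J_a$ is a polynomial in $a$ of degree at most $k$. Interpolation is exact when $k\le m$, so these coefficients of $\tilde q$ vanish.

Put $\theta=z/s$. We have $\mathbb Ef(sG+z)=\int f(sa)\phi(a-\theta)\,da$. By Lemma 2.1, this differs from $\mathbb E[\tanh(sG+z)\tilde q(G)]$ by at most
$$\int_{|a|>2R}|f(sa)|\,\phi(a-\theta)\,da+O(R^2e^{4m})\max_j\phi(a_j-\theta).$$
Here we used $|f(sa)|\le\Lambda(1+|a|)$. If $|\theta|\le R$, this bound is $O(R^2e^{4m-R^2/2})$. If $|\theta|>R$, it is $O(\theta^2e^{4m})$, while $\omega(z)\ge\exp(\theta^2/(2\Lambda^4))$. For large $c_0$, it is at most $\eta\,\omega(z)/2$ in both cases.

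The function $\tilde q$ is a combination of functions $\operatorname{Im}L_\zeta$ with $|\zeta|=O(R)$ and total absolute weight $O(R^2e^{4m})$. By (1.3), $\|\tilde q\|_2\le e^{O(R^2)}$, and truncation at a degree $K=O(R^2)$ changes $\tilde q$ by at most $\eta/2$ in $L^2$. Let $q$ be this truncation. The error bound follows because $|\tanh|\le1\le\omega$.

Finally, $R$ and $K$ do not depend on $s$. Each $q_k$ is the integral over $[-2R,2R]$ of an explicit function whose first derivatives in $a$ and $s$ are at most $e^{O(R^2)}$. This gives the Lipschitz bound, and allows computation by Riemann sums. ∎

## 3 Isolating one neuron

Fix $S\subseteq[n]$, and restrict the matrices $\Gamma_k$ to $S$. For $i\in S$ and $q=\sum_{k=\ell}^Kq_kH_k$, define
$$q^{[i]}(x)=\sum_{k=\ell}^Kq_k\sum_{j\in S}(\Gamma_k^{-1})_{ij}H_k(u_j\cdot x).$$

**Lemma 3.1.** *We have $\mathbb Eq^{[i]}=0$ and $\|q^{[i]}\|_2^2\le\kappa\|q\|_2^2$. For every $j\in S$ and every square-integrable $\psi$,*
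$$\mathbb E[\psi(u_j\cdot x)q^{[i]}(x)]=\mathbf 1_{i=j}\,\mathbb E[\psi(G)q(G)].$$
*Replacing each $u_j$ by a unit vector within $\delta\le1/(4Kn\kappa)$ of it changes $q^{[i]}$ by at most $(Kn\kappa)^{O(1)}\|q\|_2\,\delta$ in $L^2$.*

*Proof.* Expanding $\psi$ in Hermite polynomials and applying (1.2) gives the displayed identity. The choice $\psi=1$ gives the mean. The same formula gives $\|q^{[i]}\|_2^2=\sum_kq_k^2(\Gamma_k^{-1})_{ii}\le\kappa\|q\|_2^2$.

For the perturbed directions $\hat u_j$,
$$\|H_k(\hat u_j\cdot x)-H_k(u_j\cdot x)\|_2^2=2-2\langle\hat u_j,u_j\rangle^k\le k\delta^2.$$
Also, $\Gamma_k$ changes by at most $2kn\delta\le1/(2\kappa)$ in operator norm, so its inverse changes by at most $4kn\kappa^2\delta$. Summing over $k$ and $j$ proves the last claim. ∎

**Proposition 3.2 (Probes).** *There is $c=O(1)$ with the following property. Let $\eta\in(0,1/2)$, and suppose $(s_j,u_j)_{j\in S}$ are given to accuracy $(\eta/Q)^c$. For each $i\in S$ and $f\in\{1,\mathrm{id},\tanh\}$, we can construct a function $g_{i,f}$ such that $|g_{i,f}|\le(Q/\eta)^c$, $|\mathbb Eg_{i,f}|\le\eta$, and*
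$$\big|\mathbb E[\tanh(s_ju_j\cdot x+z)g_{i,f}(x)]-\mathbf 1_{i=j}\,\mathbb Ef(s_iG+z)\big|\le\eta\,\omega(z)$$
*for all $j\in S$ and $z\in\mathbb R$. Construction and evaluation take time $(Q/\eta)^c$.*

*Proof.* Take $q$ from Lemma 2.2 with $m=\ell$, $s=s_i$ and error $\eta/2$. By Lemma 3.1, $q^{[i]}$ has mean zero and satisfies the displayed inequality with $\eta/2$.

Let $\hat g$ be the same polynomial built from the estimates, after projecting them onto $[1/\Lambda,\Lambda]$ and the unit sphere. For large $c$, the two lemmas give $\|\hat g-q^{[i]}\|_2\le\eta/4$.

Let $g_{i,f}$ be $\hat g$ clipped to $[-P,P]$. Clipping changes $\hat g$ by at most $\hat g^2/P$ pointwise, and hence by at most $3^K\|\hat g\|_2^2/P$ in $L^2$. This is at most $\eta/4$ for some $P=(Q/\eta)^{O(1)}$. Since $|\tanh|\le1$, the claims follow. ∎

## 4 Learning one layer with hidden drives

In this section we forget how the drives are generated. A *block* is a sequence of pairs $(x_r,y_r)$, $1\le r\le M$, with
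$$y_r=A\tanh(z_r+Ux_r)+o+\xi_r+e_r. \tag{4.1}$$
The matrix $U$ satisfies (A1). The matrix $A$ has at most $2Q$ rows, and the entries of $A$ and of the offset $o$ are bounded by $\kappa$. The set $S$ indexes the nonzero columns $A_i$, and each of these has norm at least $1/\kappa$.

There is a filtration $(\mathcal G_r)$ such that $z_r$ is $\mathcal G_r$-measurable, $x_r\sim N(0,I_d)$ is independent of $\mathcal G_r$, and $(x_r,\xi_r)$ is $\mathcal G_{r+1}$-measurable. The noise satisfies
$$\mathbb E[\xi_r\mid\mathcal G_r,x_r]=0,\qquad\mathbb E[\|\xi_r\|^2\mid\mathcal G_r,x_r]\le V^2.$$
The errors $e_r$ are arbitrary. Writing $\operatorname{avg}$ for the average over $r$, we call the block *$\eta$-good* if
$$\operatorname{avg}\|e_r\|^2\le\eta^2\qquad\text{and}\qquad\operatorname{avg}\omega(z_{r,i})^2\le2\ \text{ for all }i.$$

We call a quantity *estimable* from some side information if there is $c=O(1)$ for which the following holds. Let $\varepsilon\in(0,1/2)$ and $\eta=(\varepsilon/Q)^c$. Suppose that $M\ge(1+V^2)/\eta$, and that we have $\mathcal G_1$-measurable estimates of the side information with error at most $\eta$. Then in time $M(Q/\varepsilon)^c$ we can compute an estimate such that
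$$\Pr[\text{the block is $\eta$-good and the error exceeds }\varepsilon\mid\mathcal G_1]\le\varepsilon.$$
It will be important that $\eta$ does not depend on $V$.

**Lemma 4.1.** *Let $g$ be a vector-valued function determined by $\mathcal G_1$. Put $\mu_r=\mathbb E_x[(A\tanh(z_r+Ux)+o)\otimes g(x)]$, where $z_r$ is held fixed. With conditional probability at least $1-\delta$,*
$$\big\|\operatorname{avg}\big(y_r\otimes g(x_r)-\mu_r\big)\big\|\le\sqrt{\frac2\delta}\,\|g\|_2\left(\frac{Q^{O(1)}+V}{\sqrt M}+\sqrt{\operatorname{avg}\|e_r\|^2}\right).$$

*Proof.* The variables $(y_r-e_r)\otimes g(x_r)-\mu_r$ are martingale differences with second moments at most $(Q^{O(1)}+V^2)\|g\|_2^2$. Chebyshev's inequality gives the first term, with failure probability $\delta/2$. By Markov's inequality, $\operatorname{avg}\|g(x_r)\|^2\le(2/\delta)\|g\|_2^2$ except with probability $\delta/2$. Cauchy–Schwarz then gives the second term. ∎

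Thus, for polynomially many functions of polynomial norm, enlarging $c$ makes all sampling errors on a good block smaller than any prescribed power of $\varepsilon/Q$. We use this repeatedly.

### 4.1 Finding the directions

We use the robust form of Jennrich's tensor decomposition algorithm.

**Theorem 4.2** (Bhaskara et al., 2014, Theorem 2.3, specialized). *Let $X=\sum_{i=1}^ka_i\otimes a_i'\otimes a_i''$. Suppose each of the three factor matrices has at most $P$ rows and has $k$ singular values in $[1/P,P]$, where $P\ge2$. Let $\varepsilon\in(0,1/2)$. For an absolute constant $c$, given a tensor within $(\varepsilon/P)^c$ of $X$, a randomized algorithm returns the summands, in some order and each within $\varepsilon$. It takes time $(P/\varepsilon)^c$ and fails with probability at most $\varepsilon$.*

The number $k$ need not be given. A flattening of $X$ has rank $k$ and least nonzero singular value at least $P^{-3}$, so thresholding determines it.

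**Lemma 4.3.** *The directions $(u_i)_{i\in S}$ are estimable, up to order and signs, without side information.*

*Proof.* Let $K=O(\ell)$ be the degree in Lemma 2.2 for $f=1$, $m=3\ell$ and $\eta=1/4$. For $3\ell\le k\le K$, the average of $y_r\otimes\mathbf H_k(x_r)$ estimates
$$X_k=\sum_{i\in S}\alpha_{ik}\,A_i\otimes u_i^{\otimes k},\qquad\alpha_{ik}=\operatorname{avg}\mathbb E_G[\tanh(s_iG+z_{r,i})H_k(G)].$$
Any single coefficient $\alpha_{ik}$ may vanish. However, on a good block the polynomial $q$ of Lemma 2.2, for the gain $s_i$, satisfies
$$\sum_kq_k\alpha_{ik}\ge1-\tfrac14\operatorname{avg}\omega(z_{r,i})\ge\tfrac12.$$
Together with Bessel's inequality, this gives $2^{-O(\ell)}\le\sum_k\alpha_{ik}^2\le1$.

Reshape the tensors $X_k$ and concatenate them into
$$X=\sum_{i\in S}u_i^{\otimes\ell}\otimes u_i^{\otimes\ell}\otimes v_i,\qquad v_i=\bigoplus_{k=3\ell}^K\alpha_{ik}\,A_i\otimes u_i^{\otimes(k-2\ell)}.$$
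The first two factors have Gram matrix $\Gamma_\ell\succeq I/\kappa$. Since $k-2\ell\ge\ell$, the third has Gram matrix
$$\sum_k\Gamma_{k-2\ell}\circ\big(\langle\alpha_{ik}A_i,\alpha_{jk}A_j\rangle\big)_{i,j}\succeq\frac1\kappa\operatorname{diag}\Big(\|A_i\|^2\sum_k\alpha_{ik}^2\Big)\succeq Q^{-O(1)}I.$$
All dimensions and norms are at most $Q^{O(1)}$, so Theorem 4.2 recovers the summands. Reshaped to have $d$ rows, the $i$-th summand is a rank-one matrix with left singular vector $\pm u_i$ and norm at least $Q^{-O(1)}$. We return the top left singular vector of its estimate. ∎

### 4.2 Finding the gains

Averaging over unknown drives blurs the activation, which makes its gain look smaller. The exponential rate at which the activation saturates is unaffected, and we measure this rate.

**Lemma 4.4.** *The gains $(s_i)_{i\in S}$ are estimable from the directions $(u_i)_{i\in S}$.*

*Proof.* Fix $i$, write $s=s_i$, and assume the block is good. Define
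$$\Psi(a)=\operatorname{avg}\mathbb E_G\tanh(s(G+a)+z_{r,i})=\operatorname{avg}\mathbb E_G[\tanh(sG+z_{r,i})L_a(G)].$$
Let $m=\lceil\sqrt{c_1\log(Q/\varepsilon)}\rceil$ for a large constant $c_1$, and let $R=2\Lambda^3(m+1)$.

*Expansion of the tail.* For every real $v$, the finite geometric series gives
$$\Big|\tanh v-1-2\sum_{k=1}^m(-1)^ke^{-2kv}\Big|\le2e^{-2(m+1)v}.$$
Since $-2(m+1)z\le\Lambda^2(m+1)^2+z^2/\Lambda^2$, we obtain for $a\ge R$
$$\Big|\Psi(a)-1-\sum_{k=1}^m\nu_ke^{-2ksa}\Big|\le4e^{3\Lambda^2(m+1)^2-2(m+1)a/\Lambda}\le e^{-m^2}. \tag{4.2}$$
Here $\nu_k=2(-1)^k\operatorname{avg}\mathbb E_Ge^{-2k(sG+z_{r,i})}$. By Jensen's inequality, $\operatorname{avg}|z_{r,i}|\le\Lambda$, and therefore $|\nu_1|\ge2e^{-2\Lambda}$.

*The test.* Let $E_h$ be the shift $(E_h\Psi)(a)=\Psi(a+h)$. For a candidate gain $\tau\in[1/\Lambda,\Lambda]$, define
$$\mathcal P_\tau=(1-E_{1/\ell})^\ell\prod_{k=1}^m(E_1-e^{-2k\tau}),\qquad\Delta(\tau)=\max_{j=0,\dots,m-1}|(\mathcal P_\tau\Psi)(R+j)|.$$
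The coefficients of $\mathcal P_\tau$ have absolute sum at most $2^{\ell+m}$. Their derivatives in $\tau$ have absolute sum at most $m^22^{\ell+m}$.

The operator $\mathcal P_s$ annihilates the constant and all the exponentials in (4.2). Since $|\Psi|\le1$, it follows that
$$\Delta(\tau)\le2m^22^{\ell+m}e^{-m^2}\qquad\text{if }|\tau-s|\le e^{-m^2}. \tag{4.3}$$

Now suppose $\tau\ge s+\varepsilon$. Apply $\prod_{k=2}^m(E_1-e^{-2ks})$ to $\mathcal P_\tau\Psi$ and evaluate at $R$. The result has magnitude at most $2^m\Delta(\tau)$. By (4.2), it is within $2^{\ell+2m}e^{-m^2}$ of
$$\nu_1e^{-2sR}(1-e^{-2s/\ell})^\ell\prod_{k=1}^m(e^{-2s}-e^{-2k\tau})\prod_{k=2}^m(e^{-2s}-e^{-2ks}).$$
In the two products, the factor with $k=1$ is $\Omega(\varepsilon)$, and every other factor is at least $e^{-2s}-e^{-4s}=\Omega(1)$. Also $(1-e^{-2s/\ell})^\ell\ge Q^{-O(1)}$, because $Q\ge(1+\ell)^\ell$. Hence
$$\Delta(\tau)\ge\varepsilon\,Q^{-O(1)}e^{-O(m)}-2^{\ell+m}e^{-m^2}\qquad\text{if }\tau\ge s+\varepsilon. \tag{4.4}$$

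For large $c_1$, the quantity $\|A_i\|\Delta(\tau)$ is at most $e^{-3m^2/4}$ in case (4.3), and at least $e^{-m^2/4}$ in case (4.4). We estimate it to within $e^{-m^2}$ on a grid of mesh $e^{-m^2}$, and return the largest $\tau$ whose estimate is below $e^{-m^2/2}$. This value lies in $[s-e^{-m^2},s+\varepsilon]$.

*Estimating the test.* We have
$$(\mathcal P_\tau\Psi)(R+j)=\operatorname{avg}\mathbb E_G[\tanh(sG+z_{r,i})q(G)],$$
where $q$ is obtained by applying $\mathcal P_\tau$ to $a\mapsto L_a$ at $a=R+j$. The factor $(1-E_{1/\ell})^\ell$ removes all Hermite terms of degree below $\ell$. Only shifts $a=O(m)$ occur. By (1.3), $q$ has norm $e^{O(m^2)}=(Q/\varepsilon)^{O(1)}$, and truncation at a degree $O(m^2)$ changes it by at most $e^{-2m^2}$.

Form $q^{[i]}$ from this truncation and the estimated directions. By Lemmas 3.1 and 4.1, $\operatorname{avg}y_rq^{[i]}(x_r)$ estimates $A_i\,(\mathcal P_\tau\Psi)(R+j)$ to within $e^{-m^2}$. There are polynomially many triples $(i,\tau,j)$, so all these estimates can be obtained together. ∎

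### 4.3 Reading the weights and the drives

**Lemma 4.5.** *The columns $(A_i)_{i\in S}$ and the offset $o$ are estimable from $(s_i,u_i)_{i\in S}$.*

*Proof.* Take probes from Proposition 3.2 with error $\eta'$, and set
$$\hat A_i=\operatorname{avg}y_r\,g_{i,1}(x_r),\qquad\hat o=\operatorname{avg}y_r\Big(1-\sum_{i\in S}g_{i,\tanh}(x_r)\Big).$$
The corresponding vectors $\mu_r$ in Lemma 4.1 are within $Q^{O(1)}\eta'\sum_j\omega(z_{r,j})$ of $A_i$ and $o$, respectively. In the second case, the probes cancel the mean $\sum_iA_i\,\mathbb E_G\tanh(s_iG+z_{r,i})$. On a good block these errors average to at most $Q^{O(1)}\eta'$. Take $\eta'=\varepsilon/Q^{O(1)}$ and apply Lemma 4.1. ∎

The next lemma acts on a single observation. It is what allows us to step backward in time.

**Lemma 4.6 (Decoder).** *There is $c=O(1)$ with the following property. Let $\eta\in(0,1/2)$ and $P=(Q/\eta)^c$. Given $(s_i,u_i,A_i)_{i\in S}$ to accuracy $1/P$, we can construct a map $\operatorname{Dec}$, computable in time $P$, such that every observation of the form (4.1) satisfies*
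$$\operatorname{Dec}(x_r,y_r)=(z_{r,i})_{i\in S}+\xi_r'+e_r'.$$
*Here $\xi_r'$ is a function of $(z_r,x_r,\xi_r)$ and the estimates, and*
$$\mathbb E[\xi_r'\mid\mathcal G_r]=0,\qquad\mathbb E[\|\xi_r'\|^2\mid\mathcal G_r]\le P^2(1+V^2),\qquad\|e_r'\|\le\frac\eta n\sum_j\omega(z_{r,j})+P\|e_r\|.$$

*Proof.* Take probes with error $\eta'\le1/(2\kappa)$, and assume $\|\hat A_i-A_i\|\le\eta'$. Define
$$\operatorname{Dec}(x,y)_i=\frac{\langle\hat A_i,y\rangle}{\|\hat A_i\|^2}\,g_{i,\mathrm{id}}(x).$$
This is linear in $y$, with operator norm at most $(Q/\eta')^{O(1)}$ for every $x$. Let $\xi_r'$ be $\operatorname{Dec}(x_r,y_r-e_r)$ minus its conditional mean given $\mathcal G_r$. The bound on the operator norm controls both the variance of $\xi_r'$ and the contribution of $e_r$.

By Proposition 3.2, the $i$-th coordinate of the conditional mean is within $Q^{O(1)}\eta'\sum_j\omega(z_{r,j})$ of
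$$z_{r,i}\,\langle\hat A_i,A_i\rangle/\|\hat A_i\|^2.$$
The factor multiplying $z_{r,i}$ is within $2\kappa\eta'$ of $1$, and $|z|\le\Lambda\omega(z)$. Taking $\eta'=\eta/Q^{O(1)}$ completes the proof. ∎

## 5 Learning unsaturated networks

We can now state the main result.

**Theorem 5.1.** *For every $\Lambda$ and $D$ there is a constant $c$ such that the following holds. Suppose the network (1.1) satisfies (A1) and (A2). Let $\varepsilon\in(0,1/2)$, $T\ge D+2$ and*
$$NT\ge(1+\sigma^2)\left(\frac{(d+\ell)^\ell\kappa p}{\varepsilon}\right)^c.$$
*Given the data and $\Lambda,D,\ell,\kappa,\varepsilon$, Algorithm 1 runs in time $NT(Q/\varepsilon)^c$ and returns $\hat\Theta$. Except with probability $\varepsilon$, either (A3) fails or $\|\hat\Theta-\Theta\|\le\varepsilon$ up to the symmetries of the network.*

---

**Algorithm 1: Learning by repeated decoding**

Cut the sequences into disjoint windows of $D+2$ steps. Divide the windows, in chronological order, into $3(D+2)$ groups of equal size $M$, discarding remainders. Set $y^{(0)}_t=y_t$.

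For $j=0,\dots,D+1$, take the next three groups. Form a block from each, using the pair $(x_t,y_t^{(j)})$ at the first time $t$ of every window.

1. Estimate the directions from the first block (Lemma 4.3). Match those found earlier to their previous labels and signs.
2. Estimate the gains from the second block (Lemma 4.4).
3. Estimate the matrix $A^{(j)}$ and the offset from the third block (Lemma 4.5).
4. If $j\le D$, construct $\operatorname{Dec}_j$ (Lemma 4.6). On all later windows, set
$$y_t^{(j+1)}=\Big(y_t,\ \operatorname{Dec}_j\big(x_{t+1},y^{(j)}_{t+1}\big)\Big).$$

Return $\hat U$ from the last directions and gains, $\hat C$ and $\hat W$ from the last matrix, and $\hat b$ from the last offset.

---

*Proof of Theorem 5.1.* We have $M=\Omega(NT)$. Fix a group and a position within its windows. Under (A3), the average of $\exp(z_{t,i}^2/\Lambda^2)$ over these $M$ times is $O(1)$. By Jensen's inequality, multiplying $\Lambda$ by a constant that depends on $D$ makes all these averages at most $2$. We run the subroutines with this larger $\Lambda$.

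*Each round has the form (4.1).* Let $\mathcal F_t$ contain everything that precedes the draw of $x_t$, including earlier sequences, the current initial state, and estimates from earlier groups. The output $y_t^{(j)}$ is defined at the first $D+2-j$ times of a window. We claim that, if the earlier estimates are accurate,
$$y_t^{(j)}=A^{(j)}\tanh(z_t+Ux_t)+o^{(j)}+\xi_t^{(j)}+e_t^{(j)}.$$
Here $\xi_t^{(j)}$ is determined by the end of the window. Given $(\mathcal F_t,x_t)$, it has mean zero and second moment at most a deterministic bound $V_j^2$.

For $j=0$, this is (1.1), with $o^{(0)}=0$, $e^{(0)}=0$ and $V_0=\sigma$. Assume the claim for $j$, and apply Lemma 4.6 at time $t+1$. It gives
$$\operatorname{Dec}_j(x_{t+1},y_{t+1}^{(j)})=W_{S_j}\tanh(z_t+Ux_t)+b_{S_j}+\xi'+e',$$
where the subscript selects rows. The noise $\xi'$ is centered given $\mathcal F_{t+1}$, and hence given $(\mathcal F_t,x_t)$. Stacking this with $y_t$ proves the claim for $j+1$, with $o^{(j+1)}=(0,b_{S_j})$.

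Since the windows are disjoint, each group is a block in the sense of Section 4. The required bound on the columns is (A2). It also holds in the last round, where $A^{(D+1)}$ is $C$ stacked on $W$ and $o^{(D+1)}=(0,b)$.

*Labels and signs.* By (A1), $|\langle u_i,u_k\rangle|^\ell\le1-1/\kappa$ for $i\ne k$. Thus $\|u_i\pm u_k\|^2\ge2/(\kappa\ell)$, and the matching in step 1 is unambiguous at inverse-polynomial accuracy. When a neuron is first found, we apply a symmetry to the true network so that its label and sign agree with the estimate. This preserves the data and the assumptions.

*Choice of accuracies.* We choose tolerances $\eta_j$ for the root mean square of $e^{(j)}$, working backward from the last round. Lemmas 4.5, 4.4 and 4.3, applied in that order, give a tolerance $\eta_{D+1}=(\varepsilon/Q)^{O(1)}$ that suffices for final error $\varepsilon$.

Given $\eta_{j+1}$, apply Lemma 4.6 with $\eta=\eta_{j+1}/4$, and let $P_j$ be its bound. Choose $\eta_j$ so that $P_j\eta_j\le\eta_{j+1}/2$, and so that steps 1–3 reach the accuracy $1/P_j$ needed by the decoder. We may take $\eta_j=(\eta_{j+1}/Q)^{O(1)}$.

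Suppose (A3) holds and the estimates so far are accurate. If $e^{(j)}$ has root mean square at most $\eta_j$ at every position of every later group, then $e^{(j+1)}$ has root mean square at most
$$\sqrt2\,\eta_{j+1}/4+P_j\eta_j\le\eta_{j+1}.$$
By induction, all blocks in round $j$ are $\eta_j$-good.

None of these choices depends on the noise levels. There are $O(1)$ rounds, so all the accuracies are $(\varepsilon/Q)^{O(1)}$, and then $V_j\le(1+\sigma)(Q/\varepsilon)^{O(1)}$. For large $c$, the number $M$ is therefore sufficient for every step. We require each step to fail with probability at most $\varepsilon/(3(D+2))$. A union bound over the first step that fails completes the proof. ∎

## 6 Examples and population risk

### 6.1 Example: networks with long memory

Suppose $\sum_j|W_{ij}|+|b_i|\le B$ for all $i$. Then $|z_{t,i}|\le B$, so (A3) holds on every trajectory whenever $\Lambda\ge2B$.

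These networks need not be stable. Take $U=I$, $b=0$ and $W=\frac4n\mathbf 1\mathbf 1^\top$. If the mean of the coordinates of $h_{t-1}$ is at least $1/2$, then the coordinates of $h_t$ are conditionally independent, with expectations at least $\mathbb E\tanh(2+G)>0.6$. By Hoeffding's inequality, their mean stays at least $1/2$ except with probability $e^{-n/200}$. The same holds with signs reversed. The network therefore retains the sign of such an initial state for exponentially many steps. Theorem 5.1 still learns it from polynomially many observations of one neuron.

### 6.2 Example: dense networks

Define
$$\rho=\|W\|_{\rm op}\min\Big\{1,\ \frac{0.73}{\sqrt{\min_is_i}}\Big\}.$$
Since $\int\operatorname{sech}^4=4/3$, we have $\mathbb E\operatorname{sech}^4(sG+z)\le\min\{1,0.73^2/s\}$ for every $z$. Integrate the derivative of tanh along a segment and apply Jensen's inequality in each coordinate. For all states $h,h'$, this gives
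$$\mathbb E_x\|\tanh(Wh+Ux+b)-\tanh(Wh'+Ux+b)\|^2\le\rho^2\|h-h'\|^2. \tag{6.1}$$

**Proposition 6.1.** *Suppose the initial states are deterministic, and that $\|W\|_{\rm op}$, $\|U\|_{\rm op}$, $\sum_{k=0}^{T-1}\rho^k$ and all $|\mathbb Ez_{t,i}|$ are at most $\Lambda_0$. If $\Lambda$ is large enough in terms of $\Lambda_0$, then (A3) holds with probability $1-O(n^{3/2}/(NT))$.*

The proof is in Appendix A. The means $\mathbb Ez_{t,i}$ vanish by symmetry when $b=0$ and $h_0=0$. For example, orthogonal $W$ and $U$ give $\rho=0.73$, so the proposition then applies at every horizon.

### 6.3 Population risk

Following Hardt, Ma and Recht, define the population risk
$$\mathcal R(\hat\Theta)=\mathbb E\Big[\frac1{T'}\sum_{t=1}^{T'}\|\hat y_t-y_t\|^2\Big]$$
on a fresh sequence of length $T'$, with both networks started from the same state.

**Corollary 6.2.** *If $\rho<1$ and $\|\hat\Theta-\Theta\|\le\varepsilon$, then for every $T'$,*
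$$\mathcal R(\hat\Theta)\le\mathcal R(\Theta)+n\varepsilon^2\Big(1+\frac{3\|C\|_{\rm op}}{1-\rho}\Big)^2.$$

*Proof.* From a common state, one step of the two networks differs by at most $3\sqrt n\,\varepsilon$ in root mean square. By (6.1), $\delta_t=(\mathbb E\|\hat h_t-h_t\|^2)^{1/2}$ satisfies $\delta_t\le\rho\delta_{t-1}+3\sqrt n\,\varepsilon$, with $\delta_0=0$. The noiseless outputs differ by at most $\sqrt n\,\varepsilon+\|C\|_{\rm op}\delta_t$ in root mean square. The noise is conditionally centered, so it contributes exactly $\mathcal R(\Theta)$. ∎

## 7 The number of inputs

We now prove the two parts of Theorem 1.2. The first follows from Theorem 5.1 and the next proposition. The other weights may be chosen after the directions.

**Proposition 7.1.** *Fix $\gamma>0$, let $n$ be large, and let $d\ge(\log n)^{1+\gamma}$. Draw the directions independently and uniformly from the sphere. With probability at least $1-1/n$, we have $\Gamma_\ell\succeq I/2$ for an $\ell$ satisfying $(d+\ell)^\ell\le d^2(2n)^{8(1+\gamma)/\gamma}$.*

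*Proof.* We have $\Pr[|\langle u_i,u_j\rangle|>\tau]\le2e^{-d\tau^2/2}$ for $i\ne j$. With probability at least $1-1/n$, all these inner products are therefore at most $\tau=\sqrt{6\log n/d}$ in magnitude.

Put $\gamma'=\gamma/(4+4\gamma)$. For large $n$, we have $\tau\le d^{-\gamma'}$. Take $\ell=\lceil\log(2n)/(\gamma'\log d)\rceil$. Then $n\tau^\ell\le1/2$, so Gershgorin's theorem gives $\Gamma_\ell\succeq I/2$. Finally, $\ell\le d$ for large $n$, and so $(d+\ell)^\ell\le d^{2\ell}\le d^2(2n)^{2/\gamma'}$. ∎

The lower bound holds for every choice of directions.

**Proposition 7.2.** *Let $n$ be large and $d\le\log n/(4\log\log n)$. Take any $U$ with gains at most $\Lambda$, and let $W=0$, $b=0$, $p=1$ and $\xi_t\sim N(0,1)$ independently. Let $C=(2,\dots,2)$. There is a vector $v$ with $\|v\|_\infty=1$ such that the laws of $M$ observations under the readouts $C$ and $C+v$ are within $Me^{-\Omega(\log^2n)}$ in total variation.*

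Both networks satisfy (A2) and (A3). No estimate is within $1/3$ of both, even up to symmetries, since $C+v$ has an entry equal to $1$ or $3$.

*Proof.* Let $B=\Lambda\log n$ and $K=\lceil\log^3n\rceil$. The function tanh is analytic and bounded on $|\operatorname{Im}w|\le1$. By Bernstein's approximation theorem, some polynomial $q$ of degree $K$ approximates it on $[-B,B]$ with error $O(B)(1+1/B)^{-K}=e^{-\Omega(\log^2n)}$.

The $n$ polynomials $q(s_iu_i\cdot x)$ lie in a space of dimension at most $(K+1)^d<n$. Let $v$ be a linear dependence among them, scaled so that $\|v\|_\infty=1$.

When $\|x_t\|\le\log n$, the two conditional means of $y_t$ differ by at most $ne^{-\Omega(\log^2n)}$. This also bounds the total variation distance between the two conditional laws. The event $\|x_t\|>\log n$ has probability $e^{-\Omega(\log^2n)}$. Summing over the observations proves the claim. ∎

## Appendix A. Proof of Proposition 6.1

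We first bound the tails of one drive, using a martingale argument of the kind developed by Djellout et al. (2004).

Let $1\le r<t$. By (6.1), $\mathbb E[z_{t,i}\mid h_r]$ is a $\|W\|_{\rm op}\rho^{t-1-r}$-Lipschitz function of $h_r$. Given the past, $h_r$ is a $\|U\|_{\rm op}$-Lipschitz function of $x_r$. By Gaussian concentration, the martingale increment of $z_{t,i}$ on revealing $x_r$ is conditionally sub-Gaussian with variance proxy $\Lambda_0^4\rho^{2(t-1-r)}$. Hence $z_{t,i}-\mathbb Ez_{t,i}$ is sub-Gaussian with variance proxy at most $\Lambda_0^6$.

Let $\psi(z)=\exp(z^2/\Lambda^2)$. For large $\Lambda$, it follows that $\mathbb E\psi(z_{t,i})\le3/2$, and that $\psi(z_{t,i})$ and $\psi'(z_{t,i})$ have fourth moments $O(1)$.

Next, take times $t\le t'$ in one sequence. Resample the inputs before time $t$, keep the later inputs, and call the resulting drives $\tilde z$. Then $\tilde z_{t'}$ is independent of $z_t$ and has the same law as $z_{t'}$. By (6.1),
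$$\big(\mathbb E|z_{t',i}-\tilde z_{t',i}|^2\big)^{1/2}\le2\sqrt n\,\Lambda_0\,\rho^{t'-t}.$$
Since $|\psi(z)-\psi(\tilde z)|\le(|\psi'(z)|+|\psi'(\tilde z)|)\,|z-\tilde z|$, Hölder's inequality gives
$$\big|\operatorname{Cov}(\psi(z_{t,i}),\psi(z_{t',i}))\big|=\big|\mathbb E\big[\psi(z_{t,i})\big(\psi(z_{t',i})-\psi(\tilde z_{t',i})\big)\big]\big|=O(\sqrt n\,\rho^{t'-t}).$$

Drives in different sequences are independent. The average in (A3) therefore has mean at most $3/2$ and variance $O(\sqrt n/(NT))$. Chebyshev's inequality and a union bound over the $n$ neurons complete the proof. ∎
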